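\documentclass[10pt,conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{On fluid limits of Markov perfect equilibria\\
with a positive background jump rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A mean field game can have many Nash equilibria even though each
corresponding game with finitely many players has just one Markov perfect
equilibrium. Hajek and Livesay considered such games in continuous time,
with two states, a finite horizon, quadratic control cost, and Lipschitz
continuous residence and terminal costs. They showed that if the background
jump rate is positive, then every deterministic fluid limit of the Markov
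perfect equilibria is a mean field game Nash equilibrium.

This paper gives a short proof of that result under the same assumptions.
The Kolmogorov forward equation is applied to the squared difference of two
cost-to-go functions, and then to the state of one player. No change of
probability measure, compactness argument, or master equation is needed.
The proof carries over to finitely many states and uniformly convex control
costs, again under Lipschitz assumptions and with a positive background
jump rate.
\end{abstract}

\section{Introduction and related work}

Mean field games go back to Huang, Caines, and Malham\'{e} \cite{HCM} and to
Lasry and Lions \cite{LL}. A basic question about them is whether Nash
equilibria for a large finite population approach equilibria of the mean
field game. The question is delicate if the players observe each other,
because the whole population might react to a move by one player.

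The paper of Hajek and Livesay \cite{HL} addresses this question for a two
state model in which the mean field equilibrium need not be unique.
Proposition 1 of \cite{HL}, which is the result proved again here, states
that deterministic fluid limits are mean field equilibria if the background
jump rate is positive. Its proof lets one player deviate, and uses a
Girsanov theorem for point processes to show that the fluid limit is
unaffected. We know of no other earlier proof in that generality.

The paper of Gomes, Mohr, and Souza \cite{GMS} develops the finite state
theory. Theorem 7 of \cite{GMS} gives convergence to the mean field game
for a short time horizon, by mean square estimates obtained from Dynkin's
formula. It relies on a bound of order $1/N$ for the effect of one player
on the cost to go of another.

Cardaliaguet, Delarue, Lasry, and Lions \cite{CDLL} handle arbitrary
horizons for diffusions, by comparing the finite population cost to go with
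a smooth solution of the master equation. Bayraktar and Cohen \cite{BC} and
Cecchin and Pelino \cite{CP} carry that method over to finite state spaces.
The proof of Theorem 2.1 of \cite{BC} is the closest to ours in technique.
It follows the squared difference of two cost-to-go functions along the
equilibrium process, and uses a lower bound on the jump rates to absorb the
error terms. We borrow that device. It is a version of the standard
stability estimate for backward stochastic differential equations
\cite{EPQ}, from which we also take the exponential weight. Such equations
are applied to the convergence problem for diffusions in \cite{PT}.

A smooth solution of the master equation is not available when there are
multiple equilibria. The observation of this paper is that, for identifying
a fluid limit, its place can be taken by the cost to go of a single player
who responds to that limit. This function does not depend on the states of
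the other players, so their jumps produce no error terms.

{\em Some related papers without uniqueness.}
Lacker \cite{Lacker} shows for nondegenerate diffusions that limit points
of closed loop equilibria, possibly random, are mean field equilibria in a
weak sense. The papers \cite{CDFP} and \cite{BZ} determine which
equilibrium is selected in particular two state games with no background
jumps, and \cite{DJS} does so for a class of submodular potential games
with generic initial conditions. Selection is not considered here.

\section{Problem formulation}

We use the model of \cite{HL}. Each of $N+1$ players moves between states
0 and 1 during $[0,T]$, jumping at rate $\alpha_t+\eta$. Here
$\alpha_t\geq 0$ is the control of the player and $\eta$ is the background
jump rate. If a player is in state $i$ and a fraction $\theta$ of the
others are in state 0, the player pays $f(i,\theta)+\alpha_t^2/2$ per unit
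time, and $\psi(i,\theta)$ at time $T$. The functions $f$ and $\psi$ are
Lipschitz continuous in $\theta\in[0,1]$ with constant $L$, and hence
bounded.

\paragraph{Hamilton Jacobi Bellman (HJB) equation for $N+1$ players}
Single out a reference player. Let $i(t)$ be its state, and let $n(t)$
count the other players in state 0. For a function $g(i,n,t)$, write
\[
\Delta g(i,n,t)=g(i,n,t)-g(1-i,n,t).
\]
In the Markov perfect equilibrium, every player uses the feedback control
$\alpha^*=(\Delta u)_+$, where the cost to go $u(i,n,t)$ is the unique
solution of
\begin{equation}\label{eq:u}
\begin{aligned}
-\dot u&=f(i,n/N)-\tfrac12(\alpha^*)^2-\eta\Delta u+\calG u,\\
u(i,n,T)&=\psi(i,n/N).
\end{aligned}
\end{equation}
The operator $\calG$ accounts for jumps of the other players:
\begin{align*}
\calG g&=\gamma^+\,(g(i,n+1,t)-g(i,n,t))\\
&\quad+\gamma^-\,(g(i,n-1,t)-g(i,n,t)),\\
\gamma^+&=(N-n)(\alpha^*(1,n+1-i,t)+\eta),\\
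\gamma^-&=n(\alpha^*(0,n-i,t)+\eta),
\end{align*}
with the first term omitted if $n=N$ and the second omitted if $n=0$. In
equilibrium, $(i(t),n(t))$ is a Markov process in which $i$ flips at rate
$\alpha^*+\eta$ and $n$ moves to $n\pm1$ at rate $\gamma^\pm$.

\paragraph{Mean field game equilibria}
Let $\theta:[0,T]\to[0,1]$ be continuous. The best response of a single
player to the trajectory $\theta$ is $\beta=(\Delta v)_+$, where $v(i,t)$
is the unique solution of
\begin{equation}\label{eq:v}
\begin{aligned}
-\dot v&=f(i,\theta_t)-\tfrac12\beta^2-\eta\Delta v,\\
v(i,T)&=\psi(i,\theta_T).
\end{aligned}
\end{equation}
The trajectory $\theta$, together with $v$, is a {\em mean field game Nash
equilibrium} with initial value $\theta_0$ if a population using $\beta$
reproduces $\theta$, that is, if
\begin{equation}\label{eq:theta}
\dot\theta_t=(1-\theta_t)(\beta(1,t)+\eta)-\theta_t(\beta(0,t)+\eta).
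\end{equation}

\paragraph{Fluid limits}
Let $\theta^N_t$ be the fraction of all $N+1$ players that are in state 0
at time $t$ in the Markov perfect equilibrium.

\begin{definition}[\cite{HL}]
A deterministic trajectory $(\theta_t:0\leq t\leq T)$ is a {\em fluid limit
Markov perfect} (FLMP) trajectory if initial states can be chosen, for each
$N$, so that $\sup_{t}|\theta^N_t-\theta_t|\to0$ in probability as
$N\to\infty$.
\end{definition}

\begin{proposition}[Hajek and Livesay \cite{HL}]\label{prop:main}
If $\eta>0$, then every FLMP trajectory is a mean field game Nash
equilibrium.
\end{proposition}

The proof is in Appendix \ref{app:proof}. There is no restriction on $T$
or $\theta_0$, and no monotonicity assumption on $f$ or $\psi$.

\paragraph{Contributions of the paper}
The contribution is a proof of Proposition \ref{prop:main} that uses only
equations \eqref{eq:u} and \eqref{eq:v} and the forward equation of a
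finite state Markov process. It also gives an explicit bound, for each $N$,
on the distance between the equilibrium control and the mean field best
response (Lemma \ref{lmm:main}). It is remarked in \cite{HL} that the
proposition extends to the setting of \cite{GMS}. Appendix
\ref{app:general} shows that the present proof does too, for $\eta>0$. The
case $\eta=0$, which is a conjecture in \cite{HL}, is not settled here.

\section{Comparison with the original proof}

The proof in \cite{HL} has three stages. First, the likelihood ratio for a
deviation by one player is computed by a Girsanov theorem, and its $p$th
moment is bounded. Second, H\"{o}lder's inequality shows that the fluid
limit survives the deviation. Third, it is argued that $u$ is close to $v$,
so that $\alpha^*$ is close to $\beta$ and \eqref{eq:theta} follows. The
third stage is only outlined in \cite{HL}, where $u-v$ is said to tend to
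zero uniformly in $n$ and $t$. At $t=T$ the difference is
$\psi(i,n/N)-\psi(i,\theta_T)$, so in general the comparison has to be
restricted to the states that the process is likely to visit.

The proof below omits the first two stages and carries out the third
directly, in mean square under the equilibrium law. No player deviates.
This works because a player chooses its control by comparing the costs to
go in its two states, and the background jumps already move it between
those states. They contribute a term $\eta(\Delta(u-v))^2$ to the drift of
$(u-v)^2$, and this term dominates $\eta(\alpha^*-\beta)^2$. The jumps of
the other players occur at rates of order $N$, but they contribute only
nonnegative terms, which are discarded.

\appendices

\section{Proof of Proposition \ref{prop:main}}\label{app:proof}

We record two standard facts, prove one lemma, and then deduce the
proposition.

First, the controls are bounded uniformly in $N$. At a pair $(i,n)$
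maximizing $u(\cdot,\cdot,t)$, the terms after $f$ on the right side of
\eqref{eq:u} are nonpositive. At a minimizing pair, $\alpha^*=0$ and those
terms are nonnegative. So, backwards in time, the maximum rises and the
minimum falls at rate at most $\|f\|_\infty$. Thus
$|u|\leq\|\psi\|_\infty+T\|f\|_\infty$, and likewise for $v$. (In
particular, the solutions exist on all of $[0,T]$.) Hence
\[
0\leq\alpha^*,\beta\leq\Gamma\triangleq2(\|\psi\|_\infty+T\|f\|_\infty).
\]

Second, write $E_t[g]=E[g(i(t),n(t),t)]$ for expectation in equilibrium,
and let
\[
\calA g=\dot g-(\alpha^*+\eta)\Delta g+\calG g.
\]
For $g$ continuously differentiable in $t$, the Kolmogorov forward equation
gives
\begin{equation}\label{eq:forward}
E_t[g]-E_0[g]=\int_0^tE_s[\calA g]\,ds.
\end{equation}

\begin{lemma}\label{lmm:main}
Suppose $\eta>0$. Let $\beta$ be the best response to a continuous
trajectory $\theta$, and let $\delta(n,t)=|n/N-\theta_t|$. For every $N$
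and every distribution of $(i(0),n(0))$,
\[
\int_0^T\!E_t[(\alpha^*-\beta)^2]\,dt
\leq C\Big(E_T[\delta^2]+\int_0^T\!E_t[\delta^2]\,dt\Big),
\]
where $C=2L^2e^{\lambda T}/\eta$ and $\lambda=1+8\Gamma^2/\eta$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lmm:main}]
Let $w=u-v$, and note that $|\alpha^*-\beta|\leq|\Delta w|$. Since $v$ does
not depend on $n$, we have $\calG v=0$. Subtracting \eqref{eq:v} from
\eqref{eq:u} therefore gives
\[
\calA w=f(i,\theta_t)-f(i,n/N)
+\frac{(\alpha^*)^2-\beta^2}{2}-\alpha^*\Delta w,
\]
so $|\calA w|\leq L\delta+2\Gamma|\Delta w|$. Apply the identity
$b^2-a^2=2a(b-a)+(b-a)^2$ to each of the three jumps in $\calA(w^2)$. All
rates are nonnegative and $i$ flips at rate at least $\eta$, so
\begin{align}
\calA(w^2)&\geq2w\,\calA w+\eta|\Delta w|^2\nonumber\\
&\geq\eta|\Delta w|^2-2L\delta|w|-4\Gamma|w||\Delta w|\nonumber\\
&\geq\tfrac{\eta}{2}|\Delta w|^2-L^2\delta^2-\lambda w^2.\label{eq:key}
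\end{align}
The last step uses $2L\delta|w|\leq L^2\delta^2+w^2$ and
$4\Gamma|w||\Delta w|\leq\frac\eta2|\Delta w|^2+\frac{8\Gamma^2}{\eta}w^2$.
Now \eqref{eq:forward} with $g=e^{\lambda t}w^2\geq0$ yields
\[
\int_0^Te^{\lambda t}
E_t\big[\tfrac\eta2|\Delta w|^2-L^2\delta^2\big]\,dt
\leq e^{\lambda T}E_T[w^2].
\]
The terminal conditions give $|w|\leq L\delta$ at time $T$. Since
$|\alpha^*-\beta|\leq|\Delta w|$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:main}]
Let $\theta$ be an FLMP trajectory. For each $N$, choose the reference
player uniformly at random, independently of the play. By symmetry this
affects only the initial distribution of $(i(t),n(t))$. For each $t$,
bounded convergence and the inequality
$|n(t)/N-\theta^N_t|\leq1/(N+1)$ give
\[
p^N_t\triangleq P[i(t)=0]=E[\theta^N_t]\to\theta_t,
\qquad E_t[\delta^2]\to0.
\]
Taking $g=1-i$ in \eqref{eq:forward},
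\begin{equation}\label{eq:p}
p^N_t-p^N_0=\int_0^tE_s[(2i-1)(\alpha^*+\eta)]\,ds.
\end{equation}
Thus every $p^N$ is Lipschitz continuous with constant $\Gamma+\eta$, and
so is the limit $\theta$. Let $\beta$ be the best response to $\theta$.
Since $\delta\leq1$, the bound in Lemma \ref{lmm:main} tends to zero. By
the Cauchy--Schwarz inequality, replacing $\alpha^*$ by $\beta$ in
\eqref{eq:p} then causes an error that tends to zero. Because $\beta$ does
not depend on $n$, the new integrand is
\[
(1-p^N_s)(\beta(1,s)+\eta)-p^N_s(\beta(0,s)+\eta).
\]
Letting $N\to\infty$ gives \eqref{eq:theta} in integral form. The limiting
integrand is continuous, so \eqref{eq:theta} holds for all $t$.
\end{proof}

\section{More than two states}\label{app:general}

This appendix is not needed for Proposition \ref{prop:main}. It checks that
the same proof applies to the model of \cite{GMS} with a background jump
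rate $\eta>0$.

The states are now $1,\ldots,d$. The vector $n$ counts the other players in
each state, $\theta_t$ and $\theta^N_t$ are probability vectors, and
$|\cdot|$ is the Euclidean norm. A player in state $i$ selects
$a=(a_j)_{j\neq i}\geq0$, jumps to $j$ at rate $a_j+\eta$, and pays
$c(i,\theta,a)$ per unit time. Let
\[
h(i,\theta,z)=\min_{a\geq0}\{c(i,\theta,a)-a\cdot z\}.
\]
Assume that $\psi$ is Lipschitz continuous, that the minimizer
$\hat a(i,\theta,z)$ exists and is unique, and that $h$ and $\hat a$ are
Lipschitz continuous in $(\theta,z)$ on bounded sets. By Proposition 1 of
\cite{GMS}, the assumptions on $h$ and $\hat a$ hold if $c$ is
differentiable, superlinear and uniformly convex in $a$, and both $c$ and
$\nabla_ac$ are Lipschitz continuous in $\theta$, uniformly in $a$.

Let $\Delta g=(g(i,n,t)-g(j,n,t))_{j\neq i}$, let $\one$ be the vector of
ones, and let $\calG$ again be the generator of the equilibrium jumps of
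$n$. The controls are $\alpha^*=\hat a(i,n/N,\Delta u)$ and
$\beta=\hat a(i,\theta_t,\Delta v)$, where
\begin{align*}
-\dot u&=h(i,n/N,\Delta u)-\eta\one\cdot\Delta u+\calG u,\\
-\dot v&=h(i,\theta_t,\Delta v)-\eta\one\cdot\Delta v,
\end{align*}
with the same terminal conditions as before. Equation \eqref{eq:forward}
holds with $\calA g=\dot g-(\alpha^*+\eta\one)\cdot\Delta g+\calG g$.

Since $h$ is nonincreasing in each coordinate of $z$, the argument at the
start of Appendix \ref{app:proof} bounds $u$ and $v$, with $h(i,\theta,0)$
in the role of $f(i,\theta)$. Hence $\alpha^*$ and $\beta$ are bounded
uniformly in $N$. For $w=u-v$,
\[
\calA w=h(i,\theta_t,\Delta v)-h(i,n/N,\Delta u)-\alpha^*\cdot\Delta w.
\]
So there is a constant $K$, not depending on $N$, such that $|\calA w|$ and
$|\alpha^*-\beta|$ are both at most $K(\delta+|\Delta w|)$, and
$|w|\leq K\delta$ at time $T$. Then \eqref{eq:key} holds with $K$ in place
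of both $L$ and $2\Gamma$. Integrating it as before bounds
$\int_0^TE_t[|\Delta w|^2]\,dt$, and Lemma \ref{lmm:main} follows with a
different constant $C$.

Finally, let $\theta$ be an FLMP trajectory. Repeat the proof of
Proposition \ref{prop:main}, taking $g$ to be the indicator of $\{i=k\}$
for each state $k$. The result is
\[
\dot\theta_t(k)=\sum_{j\neq k}
\big[\theta_t(j)(\beta_k(j,t)+\eta)-\theta_t(k)(\beta_j(k,t)+\eta)\big],
\]
which says that $\theta$ is a mean field game Nash equilibrium.

\end{document}
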